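# ON FINITE CONVERGENCE WITHOUT RATE ASSUMPTIONS FOR THE CONVEX FEASIBILITY PROBLEM WITH A SLATER POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for the Convex Feasibility Problem is perturbed by tightening the constraints by $\varepsilon_k$ at iteration $k$. We give one rule for computing $\varepsilon_k$ from the past iterates which makes every stationary Fejér monotone algorithm finitely convergent on problems with a Slater point, provided that the algorithm cannot stall near an infeasible point. This covers all such algorithms that are continuous and convergent, with no assumption on the rate. A randomized version does the same, almost surely, for nonstationary algorithms. If the rate is uniformly linear and the constraints are Lipschitz on a ball containing the iterates, the number of iterations is worst-case optimal up to an absolute constant. Deterministic nonincreasing parameters can provide neither guarantee.

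## 1. Introduction

Given continuous convex functions $g_1,\dots,g_m$ on a real Hilbert space $H$, the Convex Feasibility Problem (CFP) asks for a point $x$ such that

$$g_i(x)\le 0\qquad(1\le i\le m).\tag{1}$$

Large instances are usually treated by projection methods, notably the "row-action" methods surveyed in [5], which handle one constraint at a time and store few vectors. Their iterates approach the feasible set but may never enter it.

Suppose that (1) has a Slater point, that is, a point where all the inequalities are strict. Then the system with functions $g_i+\varepsilon$ is feasible for small $\varepsilon>0$, and a sequence converging to one of its solutions satisfies (1) after finitely many steps. Since one does not know how small $\varepsilon$ must be, an algorithm $x^{k+1}=F_k(g,x^k)$ is replaced by its diagonal perturbation

$$x^{k+1}=F_k(g+\varepsilon_k,x^k),\qquad \varepsilon_k>0.\tag{2}$$

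We call the algorithm *stationary* if $F_k=F$ for all $k$.

Iusem and Moledo [11] proved that, for a stationary algorithm in $\mathbb R^n$, (2) converges finitely when $\varepsilon_k$ decreases slowly enough to zero and three conditions hold:

1) The algorithm is Fejér monotone.

2) Each step reduces the distance to the feasible set by a factor $\sigma(g)<1$.

3) For small $\varepsilon$, either $\sigma(g+\varepsilon)$ stays away from $1$, or $\sigma(g+\varepsilon)\le1-\varepsilon$.

Particular methods of this kind appear in [10], [7], [6], and more recently in [4], [9]. For a large family of cutter methods, Kolobov, Reich and Zalas [13] allow any parameters that decrease to zero more slowly than every geometric sequence, assuming linear regularity and an intermittent control.

Rate assumptions can be avoided by altering the algorithm itself. One may lengthen or prescribe its steps, as in [15], [3], [12], [2]. A stationary algorithm may also be restarted over and over, with all combinations of perturbations and run lengths. Here we keep to the form (2): the operator is a black box, every step is accepted as it comes, and only $\varepsilon_k$ is at our disposal. We know of no earlier result for general operators in this form that dispenses with 2) or 3).

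We remove both. Let $L_k$ be the length of the path travelled so far, and put

$$\varepsilon_k=\min\Big\{\eta_k,\frac1{1+L_k}\Big\},\qquad L_k=\sum_{j<k}\|x^{j+1}-x^j\|,\tag{3}$$

where the positive *proposals* $\eta_k$ return infinitely often to each of the values $1,\frac12,\frac13,\dots$ We prove that (2) then converges finitely for every stationary Fejér monotone algorithm that cannot stall near an infeasible point (Theorem 1). For continuous operators this proviso just says that the unperturbed algorithm converges. With random proposals the result extends, almost surely, to nonstationary algorithms (Theorem 2), including subgradient projection methods with arbitrary gaps in the control and vanishing weights.

The same rule can be made fast. Under a uniform linear rate $\sigma$, explicit proposals give a feasible point within $64N$ iterations, where $N=(1-\sigma)^{-1}\ln\Gamma$ and $\Gamma$ is a condition number of the problem on a ball containing the iterates (Theorem 3). Neither $\sigma$ nor $\Gamma$ has to be known. At most one extra vector is stored, so row-action methods remain row-action methods.

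Our parameters need not be monotone or tend to zero, and Section 3 explains why we depart from the usual choice. There is a single algorithm satisfying 1) and 2) on which all prescribed sequences and all deterministic nonincreasing rules fail (Theorem 4). Under all three conditions the order $N$ is optimal, while deterministic nonincreasing rules need order $N^2$ iterations or more on some instances (Theorem 5).

Several ingredients are borrowed. The finite length of sequences that are Fejér monotone with respect to a ball is due to Raik [16]. Path length is used to adjust the target of a subgradient method in Brännlund's level control, analyzed by Goffin and Kiwiel [8]. A related feedback, through the number of correction steps, occurs in [15], [12]. Revisiting all guesses of an unknown parameter, with growing time budgets, is familiar from universal search [14].

## 2. Convergence Results

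Let $\mathcal B$ be the set of $m$-tuples of continuous convex functions on $H$. For $g\in\mathcal B$ write $\bar g=\max_i g_i$ and $C(g)=\{x:\bar g(x)\le0\}$, and let $\mathcal S$ consist of those $g$ for which $\bar g$ takes a negative value. (Nonempty interior of $C(g)$ alone would not make $g+\varepsilon$ feasible, as $g(x)=\max\{x,0\}$ shows.) We write $B(z,r)$ for a closed ball and $P_C$ for the projection onto $C$.

An algorithm is a sequence of maps $F_k:\mathcal B\times H\to H$. Our basic assumption is Fejér monotonicity:

(a) $\|F_k(h,x)-y\|\le\|x-y\|$ for all $k$, $h\in\mathcal S$, $x\in H$ and $y\in C(h)$.

Condition (a) says nothing about $h\notin\mathcal S$, so a step with too large a parameter may land anywhere.

Given $g\in\mathcal S$, fix $z\in H$, $\delta\in(0,1]$ and $r>0$ such that

$$\bar g(z)\le-2\delta,\qquad B(z,r)\subset C(g+\delta).\tag{4}$$

For $0<\varepsilon\le\delta$ we then have $g+\varepsilon\in\mathcal S$ and $B(z,r)\subset C(g+\varepsilon)$. We begin with the inequality behind Raik's theorem.

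**Lemma 1.** *If (a) holds, $h\in\mathcal S$, $B(z,r)\subset C(h)$ and $u=F_k(h,x)$, then*
$$2r\|u-x\|\le\|x-z\|^2-\|u-z\|^2.$$

*Proof.* If $u\ne x$, expand $\|u-y\|^2\le\|x-y\|^2$ at $y=z+r(x-u)/\|x-u\|$. ∎

**Lemma 2.** *Assume (a) and (4), and let $\{x^k\}$ be given by (2), (3) with any proposals. Then $L_\infty=\lim L_k$ is finite, so $\{x^k\}$ converges in norm. Moreover, if $K$ is the first index with $L_K\ge1/\delta$, then $\|x^k-z\|\le\|x^K-z\|$ for $k\ge K$, and*

$$L_\infty\le L_K+\frac{\|x^K-z\|^2}{2r}.\tag{5}$$

*Proof.* If there is no such $K$, then $L_\infty\le1/\delta$. Otherwise (3) gives $\varepsilon_k<\delta$ for all $k\ge K$. Apply Lemma 1 with $h=g+\varepsilon_k$ and sum over $k\ge K$. ∎

Thus the upper limit $1/(1+L_k)$ in (3) stays away from zero, and all sufficiently small proposals are accepted unchanged.

The identity map satisfies (a), so some progress must be required. We only ask that the algorithm not stall near an infeasible point:

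(b₀) If $h\in\mathcal S$, $\sum_k\|y^{k+1}-y^k\|<\infty$ and $\sum_k\|F_k(h,y^k)-y^k\|<\infty$, then $\lim y^k\in C(h)$.

For comparison, the rate assumption of [11] is:

(b) The algorithm is stationary, and for each $h\in\mathcal S$ there is $\sigma(h)<1$ such that $\operatorname{dist}(F(h,x),C(h))\le\sigma(h)\operatorname{dist}(x,C(h))$ for all $x$.

Call an algorithm *convergent* if, for each $h\in\mathcal S$, the iteration $u^{k+1}=F_k(h,u^k)$, started at any index and any point, converges to a point of $C(h)$. By Lemma 1, (a) and (b₀) imply that the algorithm is convergent. Parts (ii) and (iii) below are converses.

**Lemma 3.** *Each of the following implies (b₀):*

*(i) condition (b);*

*(ii) the algorithm is stationary and convergent, and $F(h,\cdot)$ is continuous for $h\in\mathcal S$;*

*(iii) the algorithm is convergent, and each $F_k(h,\cdot)$ is nonexpansive for $h\in\mathcal S$.*

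*Proof.* Let $\{y^k\}$ be as in (b₀), with limit $y$.

(i) We have $(1-\sigma(h))\operatorname{dist}(y^k,C(h))\le\|F(h,y^k)-y^k\|\to0$.

(ii) By continuity $F(h,y)=y$. The orbit of $y$ is constant, so $y\in C(h)$.

(iii) The numbers $e_k=\|y^{k+1}-F_k(h,y^k)\|$ are summable. The orbit started at $u^K=y^K$ satisfies $\|u^k-y^k\|\le\sum_{j\ge K}e_j$ for $k\geq K$. Hence $\operatorname{dist}(y,C(h))\le\sum_{j\ge K}e_j$ for every $K$. ∎

**Theorem 1.** *Let a stationary algorithm satisfy (a) and (b₀), and let each of the values $1,\frac12,\frac13,\dots$ occur infinitely often among the proposals. Then, for all $g\in\mathcal S$ and $x^0\in H$, the sequence (2), (3) converges to a point $x^*$ with $\bar g(x^*)<0$. In particular, $x^k\in C(g)$ for all but finitely many $k$.*

*Proof.* By Lemma 2, $L_\infty<\infty$ and $x^k$ converges to some $x^*$. Choose $j$ with

$$1/j\le\min\{\delta,\,1/(1+L_\infty)\},\tag{6}$$

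and let $h=g+1/j\in\mathcal S$. Let $k_0<k_1<\cdots$ be the indices at which $1/j$ is proposed. By (3) and (6), $\varepsilon_{k_i}=1/j$. So the points $y^i=x^{k_i}$ satisfy $F(h,y^i)=x^{k_i+1}$, and both series in (b₀) are bounded by $L_\infty$. Therefore $\bar g(x^*)\le-1/j$. The last assertion follows from the continuity of $\bar g$. ∎

**Corollary 1.** *With such proposals, the conclusion of Theorem 1 holds under (a) and (b), whatever the dependence of $\sigma(g+\varepsilon)$ on $\varepsilon$. It also holds for every stationary, continuous and convergent algorithm satisfying (a).*

*Proof.* Combine Theorem 1 with Lemma 3. ∎

An example of the second kind is the proximal point method for $\sum_i\psi(h_i)$, where $\psi:\mathbb R\to[0,\infty)$ is convex and vanishes exactly on $(-\infty,0]$. It violates (b) already for $\psi(s)=\max\{s,0\}^3$.

For a nonstationary algorithm, the useful steps might always coincide with unsuitable proposals. Randomization prevents this. Fix integers $0=k_0<k_1<\cdots$, and call the indices $k_t\le k<k_{t+1}$ *round* $t$. We say that the proposals are *randomized* if they are obtained as follows. Let $\nu_0,\nu_1,\dots$ be independent and identically distributed in $\{0,1,2,\dots\}$, with $p_j=\mathbb P(\nu_t=j)>0$ for every $j\ge1$.

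- If $\nu_t=j\ge1$, then $\eta_k=1/j$ throughout round $t$.
- If $\nu_t=0$, then each $\eta_k$ in round $t$ is given by some fixed positive function of $x^0,\dots,x^k$.

The simplest case has rounds of length one and $\eta_k=1/\nu_k$ with $\nu_k\ge1$. Each iterate depends on finitely many discrete variables, so no measurability of $F_k$ is needed.

**Theorem 2.** *Let an algorithm, stationary or not, satisfy (a) and (b₀), and let the proposals be randomized. Then, for all $g\in\mathcal S$ and $x^0\in H$, the conclusion of Theorem 1 holds with probability one.*

*Proof.* Fix $j\ge1$ and put $h=g+1/j$. In each round, consider the orbit that the parameter $1/j$ would have produced:
$$y^{k_t}=x^{k_t},\qquad y^{k+1}=F_k(h,y^k)\quad(k_t\le k<k_{t+1}-1).$$
Define
$$a_t=\sum_{k_t\le k<k_{t+1}}\|F_k(h,y^k)-y^k\|.$$
This number depends only on $\nu_0,\dots,\nu_{t-1}$. We claim that, almost surely,

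$$\sum_{t:\,\nu_t=j}a_t<\infty\quad\Longrightarrow\quad\sum_t a_t<\infty.\tag{7}$$

This is a form of the conditional Borel–Cantelli lemma, and we include the argument. Let $b_t=\min\{a_t,1\}$ and
$$Z_t=\exp\sum_{s<t}b_s\big(p_j/2-\mathbf 1_{\{\nu_s=j\}}\big).$$
Since $1-p_j(1-e^{-b})\le e^{-p_jb/2}$ for $0\le b\le1$, conditioning on $\nu_0,\dots,\nu_{t-1}$ gives $\mathbb EZ_{t+1}\le\mathbb EZ_t\le1$. By Fatou's lemma, $\liminf Z_t<\infty$ almost surely. But $Z_t\to\infty$ whenever (7) fails, which proves the claim.

Now take an outcome for which (7) holds for every $j$. By Lemma 2, $L_\infty<\infty$ and $x^k\to x^*$. Choose $j$ as in (6). In a round with $\nu_t=j$ all the parameters equal $1/j$, so $a_t=L_{k_{t+1}}-L_{k_t}$. Hence $\sum_ta_t<\infty$ by (7).

The last point of $\{y^k\}$ in round $t$ is within $a_t$ of $x^{k_t}$, and so
$$\sum_{k_t\le k<k_{t+1}}\|y^{k+1}-y^k\|\le2a_t+\|x^{k_{t+1}}-x^{k_t}\|.$$
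Thus both series in (b₀) converge. Since $y^{k_t}=x^{k_t}$, the limit of $\{y^k\}$ is $x^*$, and we get $\bar g(x^*)\le-1/j$. ∎

By Lemma 3(iii), Theorem 2 covers every convergent nonexpansive algorithm satisfying (a). It also covers subgradient projections, which need not be continuous. Select $\xi_i(x)\in\partial h_i(x)$ and put

$$v_i(x)=\frac{\max\{h_i(x),0\}}{\|\xi_i(x)\|^2}\,\xi_i(x),\qquad F_k(h,x)=x-\sum_{i=1}^m\alpha_{k,i}v_i(x),\tag{8}$$

with $v_i(x)=0$ if $\xi_i(x)=0$.

**Corollary 2.** *Let $\alpha_{k,i}\ge0$, with $\sum_i\alpha_{k,i}\le2$ for each $k$ and $\sum_k\alpha_{k,i}=\infty$ for each $i$. With randomized proposals, the perturbation (2), (3) of method (8) converges finitely with probability one, for all $g\in\mathcal S$ and $x^0\in H$.*

*Proof.* Let $h\in\mathcal S$. The subgradient inequality gives $\langle v_i(x),x-y\rangle\ge\|v_i(x)\|^2$ for $y\in C(h)$. Together with $\|\sum_i\alpha_{k,i}v_i\|^2\le2\sum_i\alpha_{k,i}\|v_i\|^2$, this yields (a).

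Take a ball $B(z',r')\subset C(h)$. Letting $y$ range over it, we get $\langle v_i(x),x-z'\rangle\ge r'\|v_i(x)\|$, and hence
$$r'\sum_i\alpha_{k,i}\|v_i(x)\|\le\|F_k(h,x)-x\|\,\|x-z'\|.$$
So a sequence $y^k\to y$ as in (b₀) satisfies $\sum_k\alpha_{k,i}\|v_i(y^k)\|<\infty$ for each $i$.

Suppose $h_i(y)>0$. The subgradients of $h_i$ near $y$ are bounded, and they are nonzero because $h_i$ takes negative values. Then $\liminf_k\|v_i(y^k)\|>0$, contradicting $\sum_k\alpha_{k,i}=\infty$. This proves (b₀), and Theorem 2 applies. ∎

The divergence condition is the one used by Aharoni and Censor [1] for asymptotic convergence of block-iterative projections. The finite convergence result [12, Theorem 4.7] allows infinitely many constraints and an additional projection. On the other hand, it needs a positive lower bound on the weights in use, and a divergence condition that ties the relaxations to the perturbations. Corollary 2 needs neither.

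We now choose the proposals so that a fast algorithm also terminates fast. Let $k_t=4(2^t-1)$, so that round $t$ has $4\ell$ iterations, where $\ell=2^t$. Set

$$\eta_{k_t+i}=\begin{cases}e^{-\ell},&0\le i<2\ell,\\ e^{-\ell}+\|x^{k_t+2\ell}-x^{k_t+\ell}\|,&2\ell\le i<3\ell,\\ 1/(i-3\ell+1),&3\ell\le i<4\ell.\end{cases}\tag{9}$$

The first half of the round brings the iterate close to the feasible set and estimates the remaining error. The third quarter tightens the constraints by that estimate. The last quarter ensures that Theorem 1 applies.

The *randomized version* of (9) has $p_j=2^{-j-2}$ for $j\ge1$, and follows (9) when $\nu_t=0$, which has probability $3/4$. Theorem 2 applies to it.

With $z$ and $\delta$ as in (4), consider the condition:

(c) There are $R\ge1$, $\rho\ge1$ and $\sigma\in(0,1)$ such that $U=B(z,R)$ contains the iterates (for every outcome, in the randomized case), $\bar g$ is $\rho$-Lipschitz on $U$, and
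$$\operatorname{dist}(F_k(g+\varepsilon,x),C(g+\varepsilon))\le\sigma\operatorname{dist}(x,C(g+\varepsilon))$$
for all $k$, $x\in U$ and $0<\varepsilon\le\delta$.

For the deterministic rule in $\mathbb R^n$, suitable $R$ and $\rho$ always exist by Lemma 2. So (c) holds, with $\delta$ small enough, under the operator assumptions of [11, Theorem 1]. Lemma 2 also gives an a priori radius $R=\|x^0-z\|+1/\delta+M$, whenever $M$ bounds $\|F_k(g+\varepsilon,x)-x\|$ for all $k$, $x\in B(x^0,1/\delta)$ and $0<\varepsilon\le1$. Put

$$\Gamma=\frac{4\rho R}{\delta},\qquad N=\frac{\ln\Gamma}{1-\sigma},\qquad T=\inf\{k:x^k\in C(g)\}.$$

**Theorem 3.** *Let $g\in\mathcal S$ and assume (a) and (c). Then (2), (3) with the proposals (9) gives $T\le64N$. The randomized version gives $\mathbb ET\le96N$.*

*Proof.* We may take $r=\delta/\rho$ in (4). If the index $K$ of Lemma 2 exists, then $L_K\le1/\delta+2R$. In either case, by (5),
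$$1+L_\infty\le1+\frac1\delta+2R+\frac{\rho R^2}{2\delta}\le\Gamma^2.$$
So a proposal not exceeding $\Gamma^{-2}$ is accepted unchanged, and it is at most $\delta$.

Consider a round that follows (9) and has $\ell\ge4N$. Then $\sigma^\ell\le\Gamma^{-4}$ and $\theta=e^{-\ell}\le\Gamma^{-4}$. Write
$$u=x^{k_t+\ell},\quad v=x^{k_t+2\ell},\quad w=x^{k_t+3\ell},\quad s=\|v-u\|,\quad d=\operatorname{dist}(u,C(g+\theta)).$$
We show that $w\in C(g)$.

Since $z\in C(g+\theta)$, condition (c) gives $d\le\sigma^\ell R\le\Gamma^{-3}/4$. Applying (a) with $y=P_{C(g+\theta)}u$, we get $s\le2d$. Hence the proposal $\eta=\theta+s$ of the third quarter is at most $\Gamma^{-2}$, and is accepted.

Let $p=P_{C(g+\theta)}v$. By (c), $\|v-p\|\le d/2$. Also $d\le s+\|v-p\|$, and therefore
$$\|v-p\|\le d/2\le s\le\eta.$$
The projection is nonexpansive and fixes $z$, so $p\in U$. By convexity, the point $q=p+(\eta/\delta)(z-p)$ satisfies $\bar g(q)\le-2\eta$. Consequently
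$$\operatorname{dist}(v,C(g+\eta))\le\|v-q\|\le\eta+\frac{\eta R}\delta\le\frac{\eta\Gamma}{2\rho}.$$
The next $\ell$ steps multiply this distance by at most $\Gamma^{-4}$, so $\operatorname{dist}(w,C(g+\eta))<\eta/\rho$. The projection of $w$ onto $C(g+\eta)$ also lies in $U$, and the Lipschitz bound gives $\bar g(w)<0$.

Let $t$ be the first round with $2^t\ge4N$. Then $2^t<8N$, and in the deterministic case $T\le k_{t+1}<8\cdot2^t<64N$. In the randomized case, the first round from $t$ on that follows (9) is round $t+i$ with probability $\frac34\,4^{-i}$. Hence
$$\mathbb ET\le64N\sum_{i\ge0}\tfrac34\,2^{-i}=96N.\qquad∎$$

## 3. Optimality Results

In this section $H=\mathbb R$, $m=1$, and the parameters in (2) are no longer required to have the form (3). A *deterministic rule* assigns a number $\varepsilon_k>0$ to each finite sequence $x^0,\dots,x^k$. It is *nonincreasing* if always $\varepsilon_{k+1}\le\varepsilon_k$. A *prescribed sequence* is a rule that depends on $k$ only. A rule *fails* on an algorithm if, for some $g\in\mathcal S$ and $x^0$, no iterate of (2) is feasible.

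We use the functions
$$g_\delta(x)=\max\{x,-2\delta\},\qquad0<\delta\le1.$$
The set $C(g_\delta+\varepsilon)$ equals $(-\infty,-\varepsilon]$ if $\varepsilon\le2\delta$, and is empty otherwise. All the $g_\delta$ agree on $(0,\infty)$, so the results below also apply to rules that read values and subgradients at infeasible iterates.

**Theorem 4.**

*(i) There is one algorithm satisfying (a) and (b) on which every prescribed sequence, monotone or not, and every nonincreasing deterministic rule fails.*

*(ii) Every deterministic rule fails on some nonstationary algorithm satisfying (a) and (b₀).*

*(iii) Every deterministic rule fails on some stationary convergent algorithm satisfying (b₀).*

Thus a deterministic rule for Theorem 1 must use feedback and must sometimes increase the parameter. Theorem 2 needs randomization, and (a) cannot simply be deleted from Theorem 1.

*Proof.* Let $\Pi(h,x)=P_{C(h)}x$ if $C(h)\ne\emptyset$, and $\Pi(h,x)=x$ otherwise.

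(i) Call a sequence $(e_k,y_k)_{k\ge0}$ a *script* if $e_k>0$ and the numbers $y_k\ge1$ are pairwise distinct. There are continuum many scripts, so each interval $(2^{-i-1},2^{-i}]$, $i\geq 0$, can be mapped onto them. In this way every $\delta$ carries a script, and every script is carried by arbitrarily small $\delta$.

Call $\delta$ *admissible* if its script has the following property: for each $\varepsilon\in(0,2\delta]$ there is $\sigma<1$ such that
$$y_{k+1}+\varepsilon\le\sigma(y_k+\varepsilon)\quad\text{whenever }e_k=\varepsilon.$$
For admissible $\delta$ and its script, put $F(g_\delta+e_k,y_k)=y_{k+1}$ for all $k$. At all other arguments put $F=\Pi$. This is well defined, since the function $g_\delta+\varepsilon$ determines $\delta$ and $\varepsilon$, and $y_k$ determines $k$. Admissibility and $y_{k+1}\geq 1$ give (a) and (b).

It suffices to find, for a given rule, a script such that the rule answers $e_k$ to $y_0,\dots,y_k$, and such that all small $\delta$ carrying it are admissible. Then $g=g_\delta$ and $x^0=y_0$ give $x^k=y_k\ge1$ for all $k$.

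For a nonincreasing rule, or a prescribed sequence tending to zero, take $y_k=1+2^{-k}$ and let $e_k$ be the answers. If $e_k\to0$, each value occurs finitely often, and admissibility follows because $y_k$ is strictly decreasing. Otherwise $\inf e_k>0$, and admissibility is vacuous for $2\delta<\inf e_k$.

There remains a prescribed sequence with $e_k>\gamma$ infinitely often, for some $\gamma\in(0,1)$. Split the indices into consecutive finite blocks, each ending at such a $k$. In the $i$-th block let $y_k=3^i2^l$, where $l$ is the number of indices after $k$ in the block. If $e_k\le2\delta\le\gamma$, then $k$ does not end a block, so $y_{k+1}=y_k/2$ and $\sigma=3/4$ works.

(ii) Let $e_k$ be the answers of the rule to the constant sequence $1,1,\dots$ If $\inf e_k>0$, take $2\delta<\inf e_k$. Otherwise take $\delta=1$. In both cases,

$$\text{each }h\in\mathcal S\text{ differs from }g_\delta+e_k\text{ for infinitely many }k.\tag{10}$$

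Let $F_k(g_\delta+e_k,\cdot)$ be the identity, and $F_k=\Pi$ elsewhere. Then (a) holds. By (10), for $h\in\mathcal S$ the map $F_k(h,\cdot)$ is infinitely often the projection onto $C(h)$, which gives (b₀). From $x^0=1$ the iterates for $g_\delta$ never move.

(iii) Let $e_k$ be the answers to $y_k=k+1$, and choose $\delta$ as in (ii). Put $F(g_\delta+e_k,y_k)=y_{k+1}$, and $F=\Pi$ elsewhere. By (10), every unperturbed orbit for $h\in\mathcal S$ is eventually projected onto $C(h)$, where it stays. Steps other than projections have length one, so (b₀) holds. From $x^0=1$ the iterates for $g_\delta$ are $x^k=k+1$. ∎

Finally we turn to the number of iterations. For $\delta\in(0,1]$, $\sigma\in[\frac12,1)$ and $\tau\in[\frac12,1]$, let $I(\delta,\sigma,\tau)$ be the instance with $g=g_\delta$, $x^0=1$ and
$$F(h,x)=\begin{cases}\sigma x+(1-\sigma)P_{C(h)}x,&C(h)\ne\emptyset,\\ \tau x+(1-\tau)\min\{x,-\min\{h(0),2\}\},&C(h)=\emptyset.\end{cases}$$
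Conditions (a) and (b) hold with the constant rate $\sigma$, and the iterates stay in $[-2,1]$ for any parameters. So (c) holds with $z=-2\delta$, $R=3$ and $\rho=1$, and
$$N=\frac{\ln(12/\delta)}{1-\sigma}.$$
For $k<T$ the iteration reads

$$x^{k+1}=\begin{cases}\sigma x^k-(1-\sigma)\varepsilon_k,&\varepsilon_k\le2\delta,\\ \tau x^k-(1-\tau)\min\{\varepsilon_k,2\},&\varepsilon_k>2\delta.\end{cases}\tag{11}$$

**Theorem 5.**

*(i) On $I(\delta,\sigma,1)$, every choice of parameters gives $T\ge N/14$, even if it is made with full knowledge of the instance.*

*(ii) For every nonincreasing deterministic rule there are instances $I(\delta,\sigma,\tau)$ with arbitrarily large $N$ on which $T>N^2/16$.*

*Proof.* We use the bound $\ln(1/s)\le2(1-s)$ for $\frac12\le s\le1$.

(i) Assume $T<\infty$. By (11), $x^{k+1}+2\delta\ge\sigma(x^k+2\delta)$ for $k<T$, so $2\delta\ge\sigma^T(1+2\delta)$. Since $(1+a/2)^7\ge12a$ for $a\ge1$,
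$$2(1-\sigma)T\ge\ln\Big(1+\frac1{2\delta}\Big)\ge\frac17\ln\frac{12}\delta.$$

(ii) Suppose that $T\le N^2/16$ on all instances with $N\ge N_0$, where $N_0\ge5$. Run the rule on $I(1,\tau,\tau)$, with $\tau<1$ so close to $1$ that $N\ge N_0$. Let $x^k$, $\varepsilon_k$, $T$ and $N$ refer to this run. Note that here the second formula in (11) is valid for all values of $\varepsilon_k$.

Take $k<T$ with $4\sqrt k\ge N_0$, and put $\delta'=12e^{-2\sqrt k}$. As $\ln12<5/2$, we have $\delta'\le1$. The instance $I(\delta',\frac12,\tau)$ has $N'=4\sqrt k$, so the rule solves it within $k$ iterations. If $\varepsilon_k>2\delta'$, then $\varepsilon_0,\dots,\varepsilon_k$ all exceed $2\delta'$. By (11) and induction, both instances then produce the same iterates $x^0,\dots,x^k$. These are all infeasible, a contradiction. Therefore
$$\varepsilon_k\le24e^{-2\sqrt k}.$$

For the indices with $4\sqrt k<N_0$ we have $\varepsilon_k\le\varepsilon_0$, and $\varepsilon_0$ does not depend on the instance. Hence there is a constant $A$, independent of $\tau$, such that
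$$\sum_{k<T}\varepsilon_ke^{5\sqrt k/4}\le A.$$

For $k<T$ we have $\sqrt k\le N/4$, and so
$$\tau^{-k}\le e^{2(1-\tau)k}\le e^{5k/N}\le e^{5\sqrt k/4}.$$
Since $x^{k+1}\ge\tau x^k-(1-\tau)\varepsilon_k$ for $k<T$, it follows that
$$0\ge\tau^{-T}x^T\ge1-(1-\tau)\sum_{k<T}\varepsilon_k\tau^{-k-1}\ge1-2(1-\tau)A.$$
This is false for $\tau$ close enough to $1$. ∎
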